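\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\dpm}{Datalog$^\pm$}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Srank}{\mathcal{S}^{\mathit{rank}}}
\newcommand{\Sexists}{\mathcal{S}^{\exists}}
\newcommand{\sch}{\mathit{sch}}
\newcommand{\body}{\mathit{body}}
\newcommand{\head}{\mathit{head}}
\newcommand{\skhead}{\mathit{head}^{\mathit{sk}}}
\newcommand{\adom}{\mathit{Adom}}
\newcommand{\done}{\hfill$\blacksquare$}

\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\journal{ }

\begin{document}

\begin{frontmatter}
\title{Sticky \dpm\ with Finite-Position Selection Functions:\\
A Repaired Chase and a Short Correctness Proof}
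\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A \dpm\ program belongs to the class $\sch(\cS)$ of Bertossi and Milani if its chase never
loses a join value, except for joins at certain positions. These positions hold finitely many
values and are supplied by a \emph{selection function} $\cS$. Their main theorem says that
conjunctive query answering for $\sch(\cS)$ is decidable when $\cS$ is computable, and
tractable in data complexity when $\cS$ is computable in polynomial time and the selected
positions hold polynomially many values. We give a short, self-contained proof, with values
counted in the oblivious or the Skolem chase. It includes the polynomial data complexity of
weakly-sticky and jointly-weakly-sticky programs. The core is one induction along the chase,
and it needs neither proof trees nor query rewriting. We also show that the chase procedure
printed in their paper can miss answers, even for a weakly-sticky program. Our induction
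proves a repaired procedure correct.
\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:intro}

In ontology-based data access, a query is answered from a database together with rules that
describe what else must be true. In \dpm\ the rules may assert that unknown values exist. The
\emph{chase} makes these values explicit as \emph{nulls}, by applying the rules over and over.
It need not stop, and conjunctive query answering (QA) under arbitrary rules is
undecidable~\cite{BV}.

Cal\`i, Gottlob and Pieris~\cite{CGP} recover decidability through \emph{stickiness}: a value
used in a join must remain in everything derived from that join. Their \emph{weakly-sticky}
(\emph{WS}) programs waive the requirement at positions of finite rank. Bertossi and
Milani~\cite{BM} waive it at any positions that hold finitely many values and are chosen by a
\emph{selection function} $\cS$. The resulting classes $\sch(\cS)$ cover \emph{WS} and the
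\emph{jointly-weakly-sticky} (\emph{JWS}) programs.

\begin{example}\label{ex:main}
Let $D=\{V(a),R(a,a)\}$, and let $\cP$ consist of the rules
\begin{align*}
\sigma_1&:\ V(x)\rightarrow\exists z\,E(x,z), &
\sigma_3&:\ R(x,y)\rightarrow\exists z\,R(y,z),\\
\sigma_2&:\ E(x,y)\rightarrow R(x,y), &
\sigma_4&:\ E(x,y),R(x,y)\rightarrow G(x).
\end{align*}
The chase derives $E(a,\zeta)$, $R(a,\zeta)$ and $G(a)$, where $\zeta$ is a null, and
$\sigma_3$ keeps it running forever. Rule $\sigma_4$ joins on $\zeta$ and then drops it. This
is permitted if $E[2]$, a position that only ever holds $\zeta$, is selected. \done
\end{example}

We give a short proof of the QA results of~\cite{BM}. Statement numbers refer to the arXiv
text of that paper, whose separate treatment of magic sets is not revisited. More precisely:

\begin{itemize}
\item[(A)] We prove \cite[Theorem~4.1]{BM} (cf.\ Theorem~\ref{th:main}). QA for $\sch(\cS)$ is
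decidable if $\cS$ is computable. It has polynomial data complexity if $\cS$ is computable in
polynomial time and the selected positions hold polynomially many values. The selection
functions behind \emph{WS} and \emph{JWS} meet these conditions. Values may be counted in the
oblivious chase, as in the formal development of~\cite{BM}, or in the smaller Skolem chase.
Remark~\ref{rem:restricted} says what we obtain for the restricted chase.

\item[(B)] We show that \cite[Theorem~4.2]{BM}, on the correctness of a chase-based algorithm,
does not hold as printed. The algorithm misses $G(a)$ in Example~\ref{ex:main}, and the claim
about its running time omits the bound on the number of values (cf.\
Section~\ref{sec:blocking}).

\item[(C)] We repair the algorithm and prove all four parts of that theorem for it, with the
missing bound restored (cf.\ Theorem~\ref{th:correct}). The results in (A) follow from this.
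\end{itemize}

The idea is as follows. The algorithm finds a set $F$ that contains every value it places in a
selected position. To prove it complete, we replay in its output the chase steps that lead to
an answer. A null is followed exactly if it occurs in the match of the query, or if its copy
belongs to $F$. About any other null we remember only that \emph{its copies lie outside $F$}.
Such a null is never joined. It cannot be joined at a selected position, because only members
of $F$ occur there. It cannot be joined elsewhere, because stickiness would carry it into the
match. So the replay never gets stuck.

Earlier proofs use more machinery. Tractability for \emph{WS} is obtained in~\cite{CGP} from a
non-deterministic search for proofs. In~\cite{BM}, the variables of a proof-tree schema are
divided into three kinds in order to bound its height, and a second argument rebuilds the
schema branch by branch inside the computed instance. A route given in~\cite{MCB}, for
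\emph{WS} only, transforms the program twice and then invokes the first-order rewritability of
sticky programs. Here one induction and a count of atoms give decidability, tractability and
the correctness of the algorithm together.

Most ingredients are borrowed. Blocking by homomorphisms, freezing nulls, and resuming the
chase a query-dependent number of times are due to Leone et al.~\cite{LMTV}. The observation
that sticky join values must reach the query is from~\cite{CGP}, and it is used to count
resumptions in~\cite{MB,MCB,BM}. The closest algorithm is that of~\cite{MB}, which blocks by
isomorphisms and freezes a null when it reaches a selected position. Our counterexamples do
not concern that version. Normalizing the nulls of an atom, as we do for counting, is standard
(see, e.g.,~\cite{BBFS}), and Lemma~\ref{lem:depth} adapts the arguments of~\cite{FKMP,KR}. Our
contribution is to restart the chase with $F$ fixed in advance, and the invariant above, which
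this makes possible.

Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:qa} presents the algorithm and
proves it correct, and Section~\ref{sec:classes} derives the results for the program classes.

\section{Preliminaries and Background}\label{sec:prelim}

\subsection{Programs and Queries}

A \emph{value} is a constant or a null. An \emph{instance} $I$ is a set of atoms over values,
and $\adom(I)$ is the set of values in it. The $i$-th argument place of a predicate $R$ is the
\emph{position} $R[i]$. A \emph{rule} $\sigma$ has the form
$B_1,\dots,B_k\rightarrow\exists\bar z\,H$, with atoms over variables and constants. We write
$\body(\sigma)=\{B_1,\dots,B_k\}$ and $\head(\sigma)=H$. The variables of $H$ other than the
$\exists$-variables $\bar z$ occur in the body and form the \emph{frontier}. A \emph{join
variable} has at least two occurrences in the body, possibly in the same atom. Variables of
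different rules are regarded as different. Assignments of values to variables are extended to
be the identity on constants.

A \emph{program} $\cP\cup D$ consists of a finite set $\cP$ of rules and a finite null-free
instance $D$. Its \emph{models} are the instances that contain $D$ and satisfy $\cP$. A
\emph{conjunctive query} (CQ) $\cQ$ is a finite set of atoms over variables and constants, in
which $M_\cQ$ variables are existentially quantified and the others are free. A \emph{match} of
$\cQ$ in $I$ is an assignment $h$ with $h(\cQ)\subseteq I$. The tuples that matches assign to
the free variables form $\cQ(I)$. The set $\cQ(\cP\cup D)$ of \emph{certain answers} consists
of the tuples of constants that belong to $\cQ(J)$ for every model $J$, and QA is the problem
of computing it. In \emph{data complexity}, $\cP$ and $\cQ$ are fixed.

\subsection{The Chase}

A \emph{chase step} takes a pair $(\sigma,\theta)$ with $\theta(\body(\sigma))$ in the current
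instance, extends $\theta$ by distinct fresh nulls for the $\exists$-variables, and adds
$\theta(\head(\sigma))$. If this atom is new, the step \emph{creates} it, and its
\emph{parents} are the atoms in $\theta(\body(\sigma))$. \emph{Ancestors} and
\emph{descendants} are defined by transitivity. A \emph{chase sequence} is a finite or infinite
sequence of steps that starts from $D$ and whose result, the union of its instances, is a
model. The \emph{oblivious} chase applies every available pair once. A \emph{restricted} chase
skips the pairs whose head is already satisfied.

We also use the \emph{Skolem chase}~\cite{Mar}, in which nulls have permanent names. Obtain
$\skhead(\sigma)$ from $\head(\sigma)$ by replacing each $\exists$-variable $z$ with
$f_z(\bar x)$, where $\bar x$ lists the frontier. Ground function terms are regarded as nulls.
The Skolem chase $U$ is the least instance that contains $D$ and contains
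$\theta(\skhead(\sigma))$ whenever $\theta(\body(\sigma))\subseteq U$. It has two standard
properties.

\begin{itemize}
\item[(U1)] $U$ maps into every model by a homomorphism that fixes constants. To see this,
interpret the symbols $f_z$ by choosing witnesses in the model.
\item[(U2)] Up to renaming nulls, $U$ is contained in the oblivious chase. To see this, build
$U$ one new atom at a time, and rename the terms introduced with that atom to the fresh nulls
of the corresponding oblivious step.
\end{itemize}

\subsection{Selection Functions and Program Classes}\label{sec:selection}

\begin{definition}\label{df:sticky}
Let $\Pi$ be a set of positions. A program is \emph{$\Pi$-sticky} if it has a chase sequence
with the following property. Suppose that a step $(\sigma,\theta)$ creates $A$, that $x$ is a
join variable of $\sigma$ with no body occurrence at a position in $\Pi$, and that $\theta(x)$
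is a null. Then $\theta(x)$ occurs in $A$ and in all descendants of $A$. \done
\end{definition}

A \emph{selection function} $\cS$ assigns to each program a set $\cS(\cP\cup D)$ of positions
that hold finitely many values in $U$. In \cite[Section~2.2]{BM} a pair is applicable as soon
as its body is matched, so values are counted there in the oblivious chase. By (U2), every
bound on that count also holds for $U$.

The class $\sch(\cS)$ \cite[Definition~4]{BM} consists of the programs whose chase has the
property in Definition~\ref{df:sticky} for $\Pi=\cS(\cP\cup D)$, whether $\theta(x)$ is a null
or a constant. We use only that these programs are $\cS(\cP\cup D)$-sticky.

Two selection functions are read off graphs of $\cP$. Paths in these graphs may repeat nodes.

The \emph{dependency graph}~\cite{FKMP} has the positions as nodes. From each body position of
a frontier variable $x$ there is an edge to each head position of $x$, and a \emph{special}
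edge to each position of an $\exists$-variable of the same rule. The \emph{rank} of a position
$\pi$ is the supremum of the number of special edges on paths ending in $\pi$. The function
$\Srank$ selects the positions of finite rank.

For an $\exists$-variable $z$, let $T_z$ be the least set of positions that contains the head
positions of $z$, and contains the head positions of a body variable whenever it contains all
its body positions. The \emph{existential dependency graph}~\cite{KR} has the
$\exists$-variables as nodes. It has an edge from $z$ to $z'$ if some body variable of the rule
of $z'$ has all its body positions in $T_z$. The \emph{$\exists$-rank} of $\pi$ is the supremum
of the number of nodes on paths ending in some $z$ with $\pi\in T_z$, and is $0$ if there is no
such $z$. The function $\Sexists$ selects the positions of finite $\exists$-rank.
Lemma~\ref{lem:depth} will confirm that both are selection functions.

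Finally, the \emph{marked} variables of $\cP$ form the least set of body variables such that
$x$ is marked if it is absent from the head of its rule, or occurs in that head at a position
that a marked variable occupies in some body. When $\cS$ depends only on $\cP$, its
\emph{syntactic class} consists of the $\cP$ in which every marked join variable has a body
occurrence at a selected position. For $\Srank$ this class is \emph{WS}, and for $\Sexists$ it
is \emph{JWS}.

\section{Query Answering under Stickiness Modulo Selected Positions}\label{sec:qa}

\subsection{QA and Blocking}\label{sec:blocking}

Let $\Pi$ be the set of selected positions. The procedure of \cite[Definitions~9--11]{BM}
discards a new atom if some homomorphism sends it to an existing atom and fixes its values at
positions in $\Pi$. When nothing more can be added, all nulls are \emph{frozen}, so that
homomorphisms must fix them, and the chase resumes. There are $M_\cQ$ resumptions. This can
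discard too much.

\begin{example}\label{ex:fail} (ex.~\ref{ex:main} cont.)
The positions of finite rank are $V[1]$, $E[1]$ and $E[2]$. Only $\sigma_4$ has join variables,
and both occur in its $E$-atom. So $\cP$ is \emph{WS} and $\cP\cup D\in\sch(\Srank)$. The query
$\cQ(x):G(x)$ has the certain answer $a$.

The procedure adds $E(a,\zeta)$. It discards $R(a,\zeta)$, which maps to $R(a,a)$ and has no
selected position. It discards the atom proposed by $\sigma_3$ for the same reason. The body of
$\sigma_4$ has no match and $M_\cQ=0$, so the procedure stops without $G(a)$. This contradicts
the completeness claim in \cite[Theorem~4.2(c)]{BM}.

For a general $\cS$, it is not enough to fix all nulls already seen at a selected position.
Replace $\sigma_3$ and $\sigma_4$ by
\[
R(x,y)\rightarrow W(y),\qquad E(x,y),W(y)\rightarrow G(x),
\]
and select only $W[1]$. The only join is at this position, but $R(a,\zeta)$ is discarded before
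$\zeta$ can get there. \done
\end{example}

Part (d) of the same theorem claims polynomial time whenever $\cS$ is computable in polynomial
time. It also needs the polynomial bound on selected values that is assumed in
\cite[Theorem~4.1(b)]{BM}. Indeed, take the single rule
$T(u,x),N(u,v)\rightarrow\exists z\,T(v,z)$, and select all positions if $N$ is acyclic in $D$
and none otherwise. On $D=\{T(1,a)\}\cup\{N(i,j):1\le i<j\le n\}$ nothing is discarded, and a
null is created for each of the $2^{n-1}-1$ nonempty $N$-paths from $1$.

\subsection{The Algorithm}

We maintain a set $F$ of values found at selected positions. These values are frozen from the
outset, and they may not stand in for any other value.

\begin{definition}\label{df:block}
Let $F\subseteq K$ be sets of values. An atom $H$ is \emph{$(K,F)$-blocked} in an instance $I$
if there is a map $e$ on the values of $H$ such that $e(H)\in I$ and
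\[
\text{(i)}\ \ e(t)=t\ \text{ if } t\in K,\qquad\qquad
\text{(ii)}\ \ e(t)\notin F\ \text{ if } t\notin F.
\]
In particular, every atom of $I$ is blocked in $I$. \done
\end{definition}

\begin{definition}\label{df:chase}
Given $m\ge0$ and a set $\Pi$ of positions, the \emph{$\langle m,\Pi\rangle$-chase} of
$\cP\cup D$ starts with $F:=\emptyset$ and proceeds as follows.
\begin{itemize}
\item[] \textbf{Step 1} (a \emph{pass}). Let $I:=D$, and let $K$ consist of $F$ and all
constants. For $j=0,\dots,m$, perform the following \emph{round}. While there is a pair
$(\sigma,\theta)$ such that $\theta(\body(\sigma))\subseteq I$ and $\theta(\skhead(\sigma))$ is
not $(K,F)$-blocked in $I$, choose any such pair and add this atom to $I$. At the end of the
round, set $K:=K\cup\adom(I)$.
\item[] \textbf{Step 2.} If all values that occur in $I$ at positions in $\Pi$ belong to $F$,
return $I$. Otherwise add them to $F$ and go back to Step~1. \done
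\end{itemize}
\end{definition}

To answer $\cQ$, we take $m=M_\cQ$ and $\Pi=\cS(\cP\cup D)$, and output the null-free tuples of
$\cQ(I)$. Nulls in $K$ still count as nulls. If $\Pi=\emptyset$ there is only one pass, and it
is the procedure of~\cite{BM} up to the names of nulls.

\begin{example} (ex.~\ref{ex:fail} cont.)
Let $m=0$, and write $\zeta$ for the term $f_z(a)$ of $\sigma_1$. For the original program, the
first pass finds $F=\{a,\zeta\}$. In the second pass, condition (i) keeps $R(a,\zeta)$ from
being blocked, and $G(a)$ is derived. For the variant, the first pass finds $F=\{a\}$. Now it
is condition (ii) that lets the second pass add $R(a,\zeta)$ and $W(\zeta)$, and then $G(a)$.
\done
\end{example}

\subsection{Correctness of the Algorithm}

\begin{theorem}\label{th:correct}
Let $\cP\cup D$ be a program, and let $\Pi$ be a set of positions that together hold
$s<\infty$ values in its Skolem chase $U$. Let $\cQ$ be a CQ with $M_\cQ\le m$.
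\begin{itemize}
\item[(a)] The $\langle m,\Pi\rangle$-chase terminates and returns a finite instance
$I\subseteq U$.
\item[(b)] Every null-free tuple of $\cQ(I)$ belongs to $\cQ(\cP\cup D)$.
\item[(c)] If $\cP\cup D$ is $\Pi$-sticky, then $\cQ(\cP\cup D)\subseteq\cQ(I)$.
\item[(d)] For fixed $\cP$ and $m$, the running time is polynomial in $|D|+s$. \done
\end{itemize}
\end{theorem}

Within a pass, let $K_j$ be the set $K$ during round $j$, and $I_j$ the instance at the end of
that round. Both grow with $j$. Moreover, $F\subseteq K_0$ and $\adom(I_j)\subseteq K_{j+1}$.

\medskip
\noindent\textbf{Proof of (a) and (d):}
Every added atom belongs to $U$. Hence $|F|\le s$, and there are at most $s+1$ passes.

Let the program have $n$ constants and $p$ predicates, of arity at most $r$, where $r\ge1$. Let
$k_j=|K_j\cap\adom(U)|$. The \emph{pattern} of an atom in round $j$ is obtained by renaming its
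values outside $K_j$ to $\star_1,\star_2,\dots$ in order of first occurrence. An atom is
blocked if an atom with the same pattern is present, because $F\subseteq K_j$. So round $j$
adds at most $p(k_j+r)^r$ atoms, and
\[
k_0\le n+s,\qquad k_{j+1}\le k_j+rp\,(k_j+r)^r .
\]
This proves (a). For fixed $\cP$ and $m$, it also bounds the number of atoms in a pass by a
polynomial in $|D|+s$.

Store each function term once, as a symbol with pointers to its arguments, in a table shared by
all passes. An added atom needs at most $r$ new entries. To find an unblocked atom, or to see
that there is none, try the polynomially many pairs $(\sigma,\theta)$ and compare each head
with each atom of $I$. This proves (d).

\medskip
\noindent\textbf{Proof of (b):}
This follows from $I\subseteq U$ and (U1).

\medskip
\noindent\textbf{Proof of (c):}
Let $F$, $K_j$ and $I_j$ be those of the last pass. By Step~2,
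\begin{equation}\label{eq:closed}
\text{every value at a position in $\Pi$ in $I=I_m$ belongs to $F$.}
\end{equation}
Fix a chase sequence as in Definition~\ref{df:sticky} and a certain answer $\bar a$. The result
of the sequence is a model, so $\cQ$ has a match $h$ in it that yields $\bar a$. Call a value
\emph{visible} if it is a constant or occurs in $h(\cQ)$. The free variables are mapped to
constants, so at most $m$ nulls are visible.

Let $A_1,\dots,A_\ell$ list the atoms of $h(\cQ)$ and their ancestors in order of creation,
omitting those in $D$. If $(\sigma,\theta)$ creates one of them and $x$ is a join variable of
$\sigma$, stickiness says that
\begin{equation}\label{eq:join}
\text{$\theta(x)$ is visible, or $x$ has a body occurrence at a position in $\Pi$.}
\end{equation}

We build a partial map $g$ on values, starting from the identity on constants. Each null is
considered once, at the step that invents it, and either receives an image then or never does.
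Say that a value $u$ \emph{represents} a value $t$ if
\[
u=g(t),\qquad\text{or}\qquad g(t)\text{ is undefined and }u\notin F .
\]
An atom represents another atom with the same predicate if it does so at each argument
separately. Let $j_i\le m$ be the number of visible nulls in $A_1,\dots,A_i$. We maintain the
following invariant for $i=0,\dots,\ell$.

\begin{quote}
\emph{Every atom of $D\cup\{A_1,\dots,A_i\}$ is represented by an atom of $I_{j_i}$. The map
$g$ is defined on the visible values of these atoms, and its range lies in $K_{j_i}$.}
\end{quote}

For $i=0$, the atoms of $D$ represent themselves. Now let $i\ge1$, let $(\sigma,\theta)$ create
$A_i$, and put $j=j_{i-1}$.

\smallskip
\emph{The body.} For each $B\in\body(\sigma)$, the invariant gives an atom $B'\in I_j$ that
represents the parent $\theta(B)$. We claim that $g(\theta(x))$ is defined for every join
variable $x$. If $\theta(x)$ is visible, this is part of the invariant. If not, then by
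(\ref{eq:join}) $x$ occurs in some $B$ at a position in $\Pi$. By (\ref{eq:closed}), $B'$ has a
member of $F$ at that position, and a member of $F$ can represent $\theta(x)$ only if
$g(\theta(x))$ is defined. This proves the claim.

Consequently the atoms $B'$ carry the same value at all occurrences of a variable. They also
agree with the constants in the body. So there is an assignment $\theta'$ with $\theta'(B)=B'$
for all $B$, and $\theta'(x)$ represents $\theta(x)$ for every body variable $x$.

\smallskip
\emph{The head.} Extend $\theta'$ by $\theta'(z)=f_z(\theta'(\bar x))$ for each
$\exists$-variable $z$, where $\bar x$ is the frontier. Since round $j$ ended with $I_j$, the
atom $\theta'(\head(\sigma))$ is $(K_j,F)$-blocked in $I_j$, by some map $e$. We make
$e(\theta'(\head(\sigma)))\in I_j\subseteq I_{j_i}$ represent $A_i$.
\begin{itemize}
\item Let $t$ be a frontier variable or a constant of the head. Then $e(\theta'(t))$ still
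represents $\theta(t)$. If $g(\theta(t))$ is defined, it lies in $K_j$ and (i) applies.
Otherwise (ii) applies.
\item Let $z$ be an $\exists$-variable and $u=e(\theta'(z))$. Set $g(\theta(z)):=u$ if $u\in F$
or $\theta(z)$ is visible, and leave $g(\theta(z))$ undefined otherwise. Either way $u$
represents $\theta(z)$. The nulls $\theta(z)$ are distinct and fresh, so these choices do not
conflict and do not affect earlier atoms.
\end{itemize}
It remains to check the range of $g$. A new image $u\in F$ lies in $K_0$. A new image
$u\notin F$ comes from a new visible null. In that case $j_i\ge j+1$, and
$u\in\adom(I_j)\subseteq K_{j+1}\subseteq K_{j_i}$. The invariant is preserved.

\smallskip
For $i=\ell$, the map $g$ is defined on all values of $h(\cQ)$, so the only atom that can
represent $A\in h(\cQ)$ is $g(A)$. Hence $g\circ h$ is a match of $\cQ$ in $I$. It yields
$\bar a$, because $g$ fixes constants. \done

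\section{Decidability and Tractability for the Selection-Based Classes}\label{sec:classes}

To apply Theorem~\ref{th:correct} to $\Srank$ and $\Sexists$, we need to bound $s$. Stickiness
plays no part in this.

\begin{lemma}\label{lem:depth}
For fixed $\cP$, the positions selected by $\Srank$ or $\Sexists$ hold polynomially many values
in $U$, in terms of $|D|$. \done
\end{lemma}

\noindent\emph{Proof:}
Give a term depth $0$ if it has no arguments, and otherwise one more than the largest depth of
its arguments. We show that the depth of a term at a position $\pi$ in $U$ is at most the rank
of $\pi$, and also at most its $\exists$-rank.

For the rank, use induction on the construction of $U$. A term copied from a body to a head
moves along an edge of the dependency graph. A newly built term of depth $d>0$ has an argument
of depth $d-1$ at a body position, and a special edge leads from there to the position of the
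new term.

For the $\exists$-rank, the same induction shows that a term with outer symbol $f_z$ occurs
only at positions in $T_z$. Suppose that a rule application $\theta$ builds a term with outer
symbol $f_{z'}$ from an argument $\theta(x)$ with outer symbol $f_z$. Then all body positions
of $x$ lie in $T_z$, so there is an edge from $z$ to $z'$. Read from the inside out, a term of
depth $d>0$ at $\pi$ therefore gives a path with at least $d$ nodes that ends in some $z$ with
$\pi\in T_z$.

The finite ranks and $\exists$-ranks depend only on $\cP$. Over the fixed symbols $f_z$ and the
constants of $\cP\cup D$, there are polynomially many terms of bounded depth. \done

\begin{theorem}[{cf.\ \cite[Theorem~4.1]{BM}}]\label{th:main}
Let $\cS$ be a selection function, so that the selected positions hold finitely many values in
the oblivious chase, or just in the Skolem chase. The following holds for the programs in
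$\sch(\cS)$, and more generally for all programs $\cP\cup D$ that are $\cS(\cP\cup D)$-sticky.
\begin{itemize}
\item[(a)] If $\cS$ is computable, QA is decidable.
\item[(b)] Suppose that $\cS(\cP\cup D)$ is computable in time polynomial in $|D|$, and that
the number of values at selected positions, in the oblivious or the Skolem chase, is polynomial
in $|D|$. Then QA has polynomial data complexity.
\item[(c)] For $\cS=\Srank$ and $\cS=\Sexists$, QA has polynomial data complexity. \done
\end{itemize}
\end{theorem}

\noindent\emph{Proof:}
Compute $\Pi=\cS(\cP\cup D)$, run the $\langle M_\cQ,\Pi\rangle$-chase, and output the
null-free tuples of $\cQ(I)$. By Theorem~\ref{th:correct}(a)--(c), this terminates with the
certain answers, which proves (a). In case (b), $s$ is polynomial in $|D|$, by (U2) if the
values are counted in the oblivious chase. So $I$ is computed in polynomial time by
Theorem~\ref{th:correct}(d), and a fixed CQ is evaluated on it in polynomial time. For (c), the
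set $\Pi$ does not depend on $D$, and Lemma~\ref{lem:depth} supplies the other hypothesis
of~(b). \done

\begin{corollary}
If $\cS$ depends only on $\cP$, Theorem~\ref{th:main} applies to every $\cP$ in its syntactic
class, with any $D$. In particular, QA for \emph{WS} and \emph{JWS} programs has polynomial
data complexity. \done
\end{corollary}

\noindent\emph{Proof:}
Call a position \emph{clean} if no marked variable occupies it in any body. An unmarked body
variable occurs in the head of its rule at a clean position. If a null occupies a clean
position of a parent, it is matched there by an unmarked variable, so it occupies a clean
position of the created atom. Hence a null assigned to an unmarked variable occurs in the
created atom and in all its descendants. In the syntactic class, every join variable without a
body occurrence at a selected position is unmarked. So Definition~\ref{df:sticky} is satisfied.
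\done

\begin{remark}\label{rem:restricted}
The informal introduction of~\cite{BM} describes a restricted chase. Since
Definition~\ref{df:sticky} accepts any chase sequence, stickiness may be checked on that chase
too. In particular, Theorem~\ref{th:main}(c) does not depend on the variant.

One could also assume only that the selected positions hold finitely many nulls, say $s'$, in
the sticky sequence itself. QA over each such program is still decidable: declare these nulls
visible as well, and the proof of Theorem~\ref{th:correct}(c) applies with $\Pi=\emptyset$ and
$m=M_\cQ+s'$. We do not claim Theorem~\ref{th:main}(b) for this way of counting, under which
the procedure of~\cite{BM} need not even terminate. For example, with
$R(x,y)\rightarrow\exists z\,R(y,z)$ and $D=\{R(a,a)\}$ the restricted chase adds nothing, but
that procedure runs forever if both positions are selected. \done
\end{remark}

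\section{Conclusions and Future Research}

With values counted in the oblivious or the Skolem chase, the decidability and tractability
results of~\cite{BM} follow from one invariant: a null is either copied exactly, or all its
copies avoid the values found at selected positions. The same invariant shows that $M_\cQ$
resumptions in each pass suffice for the repaired procedure. Since the
$\langle m,\Pi\rangle$-chase sees the query only through $m$, its output for a $\Pi$-sticky
program serves all CQs with at most $m$ existential variables.

We leave two questions open.
\begin{enumerate}
\item Can a pass reuse the instance of the previous pass, instead of starting from $D$, without
losing the polynomial bound?
\item Does Theorem~\ref{th:main}(b) extend to values counted only in a restricted chase, for a
natural order of rule applications?
\end{enumerate}

\end{document}
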